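\documentclass[10pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{algorithm,algpseudocode}
\usepackage[margin=2.6cm]{geometry}
\usepackage{hyperref}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}{Lemma}[section]
\newtheorem{assumption}{Assumption}
\theoremstyle{definition}
\newtheorem{definition}{Definition}[section]
\newtheorem{remark}{Remark}[section]
\newtheorem{example}{Example}[section]
\numberwithin{equation}{section}
\newcommand{\R}{\mathbb R}
\newcommand{\E}{\mathbb E}
\newcommand{\PP}{\mathbb P}
\newcommand{\YY}{\mathbb Y}
\newcommand{\UU}{\mathbb U}
\newcommand{\cL}{\mathcal L}
\newcommand{\cU}{\mathcal U}
\newcommand{\cF}{\mathcal F}
\newcommand{\cH}{\mathcal H}
\newcommand{\cE}{\mathcal E}
\newcommand{\e}{\varepsilon}
\newcommand{\ip}[2]{\langle #1,#2\rangle}

\title{\bf The Price of Safety near an Equilibrium in\\ Continuous-Time Stochastic Model Predictive Control}
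\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We study the regulation of a smooth control-affine stochastic differential equation near an equilibrium at which the noise vanishes. State and control constraints must hold for all time with a prescribed probability. The linearization is assumed to be mean-square stabilizable. It defines two exponents $2<p\le q$: the Riccati feedback stabilizes the moments of order less than $p$, and suitable controls stabilize those of order less than $q$.

We construct a two-mode stochastic model predictive control scheme. It samples the state with an arbitrary period and, like the scheme of L\"u, Ma and Zuazua, uses the noise increments between samples. If $p<\beta<q<\infty$, it can be tuned to fail from a small initial state $x$ with probability at most $|x|^\beta$, at a cost that exceeds the optimal one by at most $|x|^{\alpha+o(1)}$, where $\alpha=p-(p-2)(\beta-p)/(q-p)$.

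We then prove matching lower bounds over all adapted controls. The least failure probability, in the worst direction, is $|x|^{q+o(1)}$, and the exponent $\alpha$ is exact when the Riccati closed loop is irreducible. These bounds hold for linear systems. They also hold for nonlinear systems if the state constraint set is small and the control noise is nondegenerate, in a sense that is generic for one input and one noise. Finally, an example shows that the local mean-square stability asserted by L\"u, Ma and Zuazua for polynomial systems can fail.
\end{abstract}

\section{Introduction}

{\it Model predictive control} (MPC) owes its success to the way it combines performance with constraints \cite{RMD}. For a deterministic system with a stabilizable linearization, the two do not compete near the equilibrium. An optimal trajectory that starts close to the origin stays close to it, so the constraints are inactive and the optimal regulator can be computed from Taylor expansions \cite{Al,Lu}.

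Multiplicative noise changes this picture. The state may now make a large excursion from any nonzero initial point, and constraints can in general be met only with some probability. A theory of {\it stochastic model predictive control} (SMPC) should therefore say how small the probability of ever violating them can be made, how much performance this costs, and whether a sampled predictive controller can reach the limit. Closed-loop constraint satisfaction for nonlinear systems is among the main difficulties listed in the survey \cite{Me}.

For stochastic differential equations (SDEs), Mahmood and Mhaskar \cite{MM} obtained bounds in probability from a given control Lyapunov function. L\"u, Ma and Zuazua \cite{LMZ} proposed the scheme from which we start. At each sampling instant it resets a linearized model to the measured state. It then runs that model under its linear-quadratic (LQ) optimal feedback, with the same Brownian motion as the system. They left open the treatment of constraints and the gap to the true optimum. Their local mean-square stability theorem would exclude escapes from the equilibrium, but it is not correct as stated (Example \ref{ex:counter}). Qiu and Liu \cite{QL} added measurement noise and bounded the exit probability on a finite horizon, with quadratic dependence on the initial state. High-probability stabilization by sampled feedback is studied in \cite{SWZLM}, and a mean-square criterion for linear systems with control noise is given in \cite{CC}.

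For a {\it fixed} closed loop it is classical that excursion probabilities obey a power law, whose exponent is the critical moment of the linearization. See Kesten \cite{Ke}, Baxendale and Stroock \cite{BS}, and Arnold and Khasminskii \cite{AK}. In dimension one, exit probabilities can be optimized by the rule of Pestien and Sudderth \cite{PS}. Krener \cite{Kr} computed the Taylor coefficients of the stochastic optimal cost, assuming that an expansion exists. We know of no earlier result that determines the least risk for multidimensional nonlinear systems of this kind, or its trade-off with the cost.

This paper answers the three questions at the level of exponents, as the initial state $x$ tends to zero. We consider smooth control-affine systems with a mean-square stabilizable linearization. Let $p$ be the critical moment of the Riccati closed loop, and let $q\ge p$ be the critical moment of stabilizability. Our contributions are as follows.
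\begin{enumerate}
\item[(i)] We add a safe mode to the scheme of \cite{LMZ}, and bound its infinite-horizon risk and its distance to the optimal cost (Theorem \ref{th1}). This holds for every sampling period and needs no nondegeneracy assumption. As in \cite{LMZ}, the controller has access to the noise increments.
\item[(ii)] If $q<\infty$, the least risk over all adapted controls is $|x|^{q+o(1)}$ in the worst direction (Theorem \ref{th2}). The lower bound is proved for linear systems, and for nonlinear systems with a small state constraint set under Assumption \ref{H3}. Every exponent below $q$ is also reached by a zero-order hold that uses only the state samples, if sampling is fast enough.
\item[(iii)] Suppose in addition that the Riccati closed loop is irreducible and that $p<\beta<q$. Then keeping the risk below $|x|^\beta$ raises the optimal cost by
\[
|x|^{\,p-\frac{p-2}{q-p}(\beta-p)+o(1)} ,
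\]
and our scheme attains this exponent (Theorem \ref{th3}). Thus, under these assumptions, neither continuous observation nor any use of the nonlinear terms improves on two numbers computed from the linearization.
\end{enumerate}

Section 2 describes the problem, the algorithm and the results. Section 3 states the preliminary lemmas, and Section 4 lists open problems. All proofs are in the Appendix.

We end with some notation. Let $W=(W_1,\dots,W_d)$ be the canonical Brownian motion on Wiener space, with augmented filtration $(\cF_t)$. Controls are progressively measurable. We write $\|\xi\|_c=(\E|\xi|^c)^{1/c}$ and $\|u\|_{c,T}=\|(\int_0^T|u|^2dt)^{1/2}\|_c$, and $\cH^c$ is the space of controls with $\|u\|_{c,T}<\infty$ for all $T$. The letters $K$ and $\delta$ denote large and small positive constants, which may change from line to line. They never depend on the initial state or on the competing control.

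Given $\cF_\theta$, on the event that a stopping time $\theta$ is finite, the shifted control is again a control and the shifted state is the corresponding solution \cite{CTT}. Hence an estimate valid for all initial states and controls may be applied at time $\theta$. We call this {\it conditioning}.

\section{Formulation of the problem and main results}

\subsection{The chance-constrained regulator}

The control system is
\begin{equation}\label{sys}
dY=b(Y,u)\,dt+\sum_{j=1}^d\sigma_j(Y,u)\,dW_j,\qquad Y(0)=x .
\end{equation}
Throughout, $b,\sigma_j:\R^n\times\R^m\to\R^n$ are smooth, affine in $u$, and zero at $(0,0)$. The {\it plant model} is the linearization
\begin{equation}\label{lin}
dX=(AX+Bu)\,dt+\sum_{j=1}^d(C_jX+D_ju)\,dW_j ,
\end{equation}
whose solution from $x$ is denoted by $X(t;x,u)$. For $y$ in a bounded set and all $u\in\R^m$,
\begin{equation}\label{rem}
|b(y,u)-Ay-Bu|+\sum_j|\sigma_j(y,u)-C_jy-D_ju|\le K|y|(|y|+|u|).
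\end{equation}

Fix a compact neighborhood $\YY$ of $0\in\R^n$ and a closed neighborhood $\UU$ of $0\in\R^m$. The choice $\UU=\R^m$ is allowed. Let $\ell(y,u)=\ip{Qy}{y}+\ip{Ru}{u}$, with $Q$ and $R$ positive definite. The system must be shut down when a constraint is about to be violated, and it may be shut down earlier. Either event counts as a failure.

\begin{definition}
An {\it admissible strategy} at $x\in\YY$ is a control $u$ together with a stopping time $\zeta\le\infty$ such that $(Y(t),u(t))\in\YY\times\UU$ for $t<\zeta$ and the {\it cost}
\[
J=\E\int_0^\zeta\ell(Y,u)\,dt+\pi,\qquad \pi=\PP(\zeta<\infty),
\]
is finite. We call $\pi$ the {\it risk}. Taking infima over admissible strategies, we set
\[
V(x)=\inf J,\qquad V(x,\e)=\inf\{J:\pi\le\e\},\qquad \pi_*(x)=\inf\pi .
\]
The difference $V(x,\e)-V(x)$ is the {\it price of safety}.
\end{definition}

The unit penalty for a failure could be replaced by any positive constant. For an admissible strategy, It\^o's formula shows that $|Y(t\wedge\zeta)|^2$ converges almost surely. Since $J<\infty$,
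\begin{equation}\label{conv}
Y(t)\to0\quad\text{a.s. on }\{\zeta=\infty\}.
\end{equation}
So, with probability at least $1-\pi$, the constraints hold forever and the state tends to the equilibrium.

\begin{assumption}\label{H1}
Some constant linear feedback makes \eqref{lin} mean-square exponentially stable.
\end{assumption}

Under this assumption the algebraic Riccati equation has a unique positive definite solution $P$, and the associated gain $\Theta$ is stabilizing \cite{WW,Da}. Explicitly, with $R_0=R+\sum_jD_j^\top PD_j$,
\begin{equation}\label{ARE}
\ell(x,u)+2\ip{Px}{Ax+Bu}+\sum_j|P^{1/2}(C_jx+D_ju)|^2=|R_0^{1/2}(u-\Theta x)|^2 ,
\end{equation}
and the fundamental matrix $\Phi$ of \eqref{lin} with $u=\Theta X$ satisfies $\E|\Phi(t)|^2\to0$.

\begin{definition}
For $c\ge2$, the plant model is {\it $L^c$-stabilizable} if for every $x$ some control satisfies
\[
\sum_{k\ge0}\E\operatorname*{ess\,sup}_{k\le t\le k+1}\big(|X(t;x,u)|^c+|u(t)|^c\big)<\infty .
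\]
The two {\it critical moments} are
\[
p=\sup\{c\ge2:\ \E|\Phi(t)|^c\to0\},\qquad q=\sup\{c\ge 2:\ \eqref{lin}\text{ is $L^c$-stabilizable}\}.
\]
\end{definition}

The function $t\mapsto\E|\Phi(t)|^c$ is submultiplicative, so it decays exponentially as soon as it takes a value below $1$. It follows that $2<p\le q\le\infty$. Note that $q$ does not depend on the weights $Q$ and $R$.

\subsection{SMPC algorithm}

Fix a sampling period $\tau>0$, an integer $\nu\ge1$, and moment orders $2<a<p$ and $a\le c<q$. The algorithm has two modes, a device that goes back to \cite{MiM}. Here the second mode is entered when the state moves {\it away} from the origin.

\smallskip
{\bf Performance mode.} Lemma \ref{lm:exp} associates with $a$ a feedback $\kappa(y)=\Theta y+O(|y|^2)$, obtained by solving finitely many linear equations. Choose globally Lipschitz maps $\hat b,\hat\sigma_j,\hat\kappa$ that agree with $b(y,\kappa(y))$, $\sigma_j(y,\kappa(y))$, $\kappa(y)$ up to $O(|y|^{\nu+1})$ at the origin. On $[k\tau,(k+1)\tau)$ we apply
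\begin{equation}\label{pred}
u=\hat\kappa(\hat X),\qquad d\hat X=\hat b(\hat X)\,dt+\sum_j\hat\sigma_j(\hat X)\,dW_j,\qquad \hat X(k\tau)=Y(k\tau).
\end{equation}
For $\nu=1$ we take the three linear parts. Then \eqref{pred} is the scheme of \cite{LMZ} with terminal weight $P$.

\smallskip
{\bf Safe mode.} Let $\cU$ be the space of bounded controls on $[0,\tau]$, and let $|u|_\infty$ be the pathwise essential supremum of $|u|$. We solve a convex problem with horizon $N\tau$ for the plant model, written in dynamic programming form:
\begin{equation}\label{bell}
U_0=0,\qquad U_{k}(y)=\inf_{u\in\cU}\E\big[\,|y|^c+|u|_\infty^c+U_{k-1}(X(\tau;y,u))\big],\quad 1\le k\le N .
\end{equation}
Each $U_k$ with $k\ge1$ is convex, even, homogeneous of degree $c$ and at least $|y|^c$. Hence $U_k^{1/c}$ is a norm. Let $u^y$ attain the infimum defining $U_N(y)$ up to $|y|^c/2$. By homogeneity and compactness of the sphere, we choose $u^y/|y|$ from a finite list, as a Borel function of $y/|y|$, and set $u^0=0$. Thus $|u^y|\le K|y|$.

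\begin{algorithm}[H]
\caption{Two-mode SMPC}\label{alg}
\begin{algorithmic}[1]
\Require switching radius $r$ and shutdown radius $\rho$, with $r\le\rho\le1$
\For{$k=0,1,2,\dots$}
\State {\bf (Measurement)} Measure $y=Y(k\tau)$.
\State {\bf (Performance mode)} If all samples so far have norm less than $r$, apply \eqref{pred} until $(k+1)\tau$.
\State {\bf (Safe mode)} Otherwise apply $u^y$, driven by $W(k\tau+\cdot)-W(k\tau)$, until $(k+1)\tau$.
\EndFor
\end{algorithmic}
\end{algorithm}

The run is declared a failure at the first time $\zeta$ at which $|Y|$, or $|\hat X|$ in the performance mode, reaches $\rho$. Apart from this trip, the state is used only at the sampling instants.

\subsection{Statements of the main results}

Two further assumptions are used for lower bounds only. A subspace $S\subset\R^n$ is {\it controlled invariant} if, for some matrix $F$, it is invariant under $A+BF$ and all $C_j+D_jF$.

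\begin{assumption}\label{H2}
The matrices $A+B\Theta$ and $C_j+D_j\Theta$, $1\le j\le d$, have no common invariant subspace other than $\{0\}$ and $\R^n$.
\end{assumption}

\begin{assumption}\label{H3}
If $S\ne\R^n$ is controlled invariant and $D_ju\in S$ for all $j$, then $u=0$.
\end{assumption}

\begin{remark}\label{rm:gen}
Assumption \ref{H3} says that every control action puts noise into every quotient of the plant model. If a controlled invariant $S$ contains the range of $D_j$, then $C_jS\subset S$. The same holds for $B$ and $A$. The assumption is therefore satisfied in each of the following cases:
\begin{itemize}
\item $m=1$ and some pair $(C_j,D_j)$ is controllable in Kalman's sense;
\item $m=1$, $(A,B)$ is controllable, and $B$ is a multiple of some $D_j$ (actuator noise);
\item $m\le d$, and for $j\le m$ we have $D_ju=u_jd_j$ with $(C_j,d_j)$ controllable.
\end{itemize}
Assumption \ref{H2} holds on an open dense set of stabilizable plant models. Indeed, irreducible tuples are open and dense, and $\Theta$ depends continuously on the model. Moreover, any tuple $(\mathcal A,\mathcal C_j)$ near the Riccati closed loop is the Riccati closed loop of a nearby model. To see this, keep $\Theta$ and $D_j$, and let $P$ solve the Lyapunov equation of $(\mathcal A,\mathcal C_j)$ with weight $Q+\Theta^\top R\Theta$. Define $B$ by $R\Theta+B^\top P+\sum_jD_j^\top P\mathcal C_j=0$, and set $A=\mathcal A-B\Theta$ and $C_j=\mathcal C_j-D_j\Theta$. In particular, both assumptions are generic when $m=d=1$.
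\end{remark}

\subsubsection{Risk and performance of SMPC}

\begin{theorem}[Guarantees for SMPC]\label{th1}
Let Assumption \ref{H1} hold, and let $\tau>0$, $\nu\ge1$, $2<a<p$ and $a\le c<q$. Take $N$ large enough, and then $\rho$ small enough. There is $K$ such that, whenever $|x|<r\le\rho$, Algorithm \ref{alg} is admissible and
\begin{equation}\label{upper}
\pi\le K|x|^a r^{c-a},\qquad J-V(x)\le K\big(|x|^ar^{2-a}+|x|^{2\nu+2}\big).
\end{equation}
Suppose also that Assumption \ref{H2} holds and $a'>p$. If $r=\rho$ is small enough, depending on $a'$, then $\pi\ge\delta|x|^{a'}$.
\end{theorem}

When $r=\rho$ the safe mode is never used. So the scheme of \cite{LMZ} with terminal weight $P$ has risk $O(|x|^a)$ and optimality gap $O(|x|^{\min(a,4)})$ for every $a<p$. Under Assumption \ref{H2}, this range of risk exponents cannot be extended beyond $p$. The next example shows that a statement in probability is unavoidable.

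\begin{example}\label{ex:counter}
Let $n=d=1$, $b(y,u)=-y(1-y)(1-2y)$ and $\sigma(y,u)=y(1-y)$. The coefficients are polynomial and the linearization $dX=-X\,dt+X\,dW$ is mean-square stable. Thus the hypotheses of \cite[Theorem 2.3]{LMZ} hold. For $0<x<1$ the solution stays in $(0,1)$. The function $f(y)=\int_0^ys^2(1-s)^2ds$ satisfies $bf'+\frac12\sigma^2f''=0$, and $f(y)\le y^2$ on $[0,1]$. Hence
\[
\E|Y(t)|^2\ge\E f(Y(t))=f(x)>0\qquad\text{for all }t,
\]
which contradicts the exponential decay asserted there. The proof in \cite{LMZ} keeps the dissipation term after the process has been stopped. We use no result of that paper.
\end{example}

\subsubsection{The least risk}

\begin{theorem}[Least risk]\label{th2}
Let Assumption \ref{H1} hold.
\begin{enumerate}
\item[(i)] For $2<c<q$ we have $\pi_*(x)\le K|x|^c$ near the origin. The safe mode, used from time $0$, achieves this bound. If $\tau$ is small enough, it still does so when $\cU$ is replaced by the deterministic constant controls. In that case the noise is not observed.
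\item[(ii)] Let $q<\infty$. Suppose that \eqref{sys} is linear, or else that Assumption \ref{H3} holds and $\YY\subset\{|y|<\rho_*\}$, where $\rho_*>0$ depends only on $b$ and $\sigma$. Then there is a unit vector $e$ such that, for every $\eta\in(0,1)$,
\[
\pi_*(x)=|x|^{q+o(1)}\qquad\text{as $x\to0$ with }|\ip{e}{x}|\ge\eta|x| .
\]
\end{enumerate}
\end{theorem}

\begin{remark}
Assumption \ref{H3} cannot simply be dropped. For $dY=-Y\,dt+(1+u)Y\,dW$ with $\UU=[-1,1]$ we have $p=q=3$. Take a Lipschitz feedback with values in $[-1,0]$ that vanishes near the origin and equals $-1$ outside a small interval in the interior of $\YY$. It has finite cost and zero risk for small $x$.
\end{remark}

\subsubsection{The price of safety}

The following is our main result.

\begin{theorem}[Price of safety]\label{th3}
Let the hypotheses of Theorem \ref{th2}(ii) and Assumption \ref{H2} hold, and let $p<\beta<q$. Then, as $x\to0$, uniformly in the direction of $x$,
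\begin{equation}\label{law}
V\big(x,|x|^\beta\big)-V(x)=|x|^{\alpha+o(1)},\qquad \alpha=p-\frac{p-2}{q-p}\,(\beta-p).
\end{equation}
For every $\tau>0$, every $\nu\ge1$ with $2\nu+2\ge\alpha$ and every $\alpha'<\alpha$, Algorithm \ref{alg} can be tuned so that $\pi\le|x|^\beta$ and $J-V(x)\le|x|^{\alpha'}$ for all small $x\neq0$. This last assertion needs only Assumption \ref{H1} and $p<\beta<q<\infty$.
\end{theorem}

In words, dividing the risk $|x|^p$ of the LQ design by a factor $\Lambda$ costs about $|x|^p\Lambda^{(p-2)/(q-p)}$. The optimal pairs $(\beta,\alpha)$ fill the open segment from $(p,p)$ to $(q,2)$. The linear predictor is sufficient whenever $\alpha\le4$.

\begin{example}
Take any scalar system \eqref{sys} with linearization $dX=(X+3u)\,dt+u\,dW$. Let $Q=8$, $R=1$, and let $\YY$ be small. Then $P=2$, $\Theta=-2$ and $\E|\Phi(t)|^c=e^{c(2c-7)t}$, so $p=7/2$. When $u=kX$, the drift of $|X|^c$ is $c|X|^c(1+3k+\frac{c-1}2k^2)$. It can be made negative exactly when $c<q=11/2$. All our assumptions hold, and $\alpha=\frac72-\frac34(\beta-\frac72)$. For instance, lowering the risk to $|x|^{9/2}$ costs $|x|^{11/4+o(1)}$.
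\end{example}

\subsection{Main ideas for the proofs of Theorems \ref{th1}--\ref{th3}}

\begin{enumerate}
\item[(i)] {\bf Theorem \ref{th1}.} The performance mode reaches radius $r$ with probability about $(|x|/r)^p$. From there the safe mode costs about $r^2$ and fails with probability about $r^q$. Eliminating $r$ gives the exponent in \eqref{law}. To compare with the true optimum, we show that $V$ has a Taylor expansion to every order below $p$.
\item[(ii)] {\bf Theorem \ref{th2}.} At the order $q$ there is a seminorm whose $q$-th power is a submartingale of the plant model under every control. This settles the linear case. For a nonlinear system we need a strict inequality that survives perturbations, even when the control is much larger than the state. We prove exponential growth for every order above $q$, and we isolate a quotient on which this growth is uniform. On that quotient an estimate for backward SDEs bounds the control by the terminal state. This lets us absorb the nonlinear terms.
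\item[(iii)] {\bf Theorem \ref{th3}.} A nearly optimal strategy has to follow the feedback $\kappa$. It therefore reaches radius $r$ as often as the Riccati loop does. By irreducibility it then enters the cone in which Theorem \ref{th2} applies.
\end{enumerate}

\section{Preliminary results}

Assumption \ref{H1} is in force from now on. Let $\cL^u$ be the generator of \eqref{sys}, and let $\cL$ be that of \eqref{lin} with $u=\Theta X$. Take $f\in C^2$ with $f(0)=0$ and $\nabla f(0)=0$. For an admissible strategy and a stopping time $\theta\le\zeta$, It\^o's formula and \eqref{conv} give
\begin{equation}\label{dynkin}
\E[f(Y(\theta));\theta<\infty]=f(x)+\E\int_0^\theta\cL^uf(Y)\,dt .
\end{equation}

\subsection{The Riccati closed loop and the optimal cost}

The first lemma uses a classical construction of Lyapunov functions \cite{Kh}.

\begin{lemma}\label{lm:H}
For $2<a<p$ there is $H_a\in C^2(\R^n)$, the $a$-th power of a norm, with $\cL H_a\le-|y|^a$. Under Assumption \ref{H2},
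\begin{equation}\label{spread}
\int_0^1\E\ip{e}{\Phi(t)z}^2dt\ge\delta\qquad\text{for all unit vectors }e,z,
\end{equation}
and for $a>p$ there is such a function with $\cL H_a\ge|y|^a$.
\end{lemma}

The polynomial in the next lemma is that of Al'brekht and Krener \cite{Al,Kr}. What we need is the error estimate.

\begin{lemma}\label{lm:exp}
Let $2<a<p$. There are a polynomial $\Pi$, a smooth map $\kappa(y)=\Theta y+O(|y|^2)$ and $\rho_1>0$ with the following properties. For an admissible strategy at $x$ with $|x|<\rho_1$, put $w=u-\kappa(Y)$ and $\theta_1=\zeta\wedge\inf\{t:|Y(t)|=\rho_1\}$. Then
\begin{align}
J&\ge\Pi(x)-K|x|^a+\delta\,\E\int_0^{\theta_1}|w|^2dt,\label{low}\\
\E\int_0^\theta\ell(Y,u)\,dt&\le\Pi(x)+K|x|^a+K\,\E\int_0^{\theta}|w|^2dt\label{up}
\end{align}
for every stopping time $\theta\le\theta_1$. Moreover, $|V(x)-\Pi(x)|\le K|x|^a$.
\end{lemma}

\subsection{Obstructions to moment stabilizability}

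A {\it $c$-obstruction} is a nonzero seminorm $\Gamma$ on $\R^n$ such that
\begin{equation}\label{obs}
\|\Gamma(X(\tau;x,u))\|_c\ge\Gamma(x)\qquad\text{for all }x\in\R^n,\ u\in\cU .
\end{equation}
By density and conditioning, $\Gamma(X(k\tau))^c$ is then a submartingale for every $u\in\cH^c$. This notion is a controlled analogue of the extremal norms of Barabanov \cite{Ba} and Protasov \cite{Pr}. The contraction in the next lemma comes from relaxed dynamic programming \cite{GR}.

\begin{lemma}\label{lm:mpc}
If there is no $c$-obstruction, then for all large $N$,
\[
\E U_N(X(\tau;y,u^y))\le(1-\delta)U_N(y),\qquad y\in\R^n.
\]
The same is true if $\cU$ is replaced by the deterministic constant controls in both \eqref{bell} and \eqref{obs}.
\end{lemma}

\begin{lemma}\label{lm:obs}
Let $2\le c<\infty$.
\begin{enumerate}
\item[(i)] A $c$-obstruction exists if and only if $c\ge q$.
\item[(ii)] If $c<q$ and $\tau$ is small, there is no $c$-obstruction for the deterministic constant controls.
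\item[(iii)] If $q<\infty$, there is a $q$-obstruction $\Gamma$ with the following property. For every $c>q$ there is $\delta>0$ such that $\|X(t;x,u)\|_c\ge\delta e^{\delta t}\Gamma(x)$ for all $t$, $x$ and $u\in\cH^c$.
\end{enumerate}
\end{lemma}

\subsection{An expanding quotient}

For a subspace $S$, let $\bar z$ be the orthogonal projection of $z$ onto $S^\perp$. Let $\Phi_F$ be the fundamental matrix of \eqref{lin} with $u=FX$.

\begin{lemma}\label{lm:split}
Let $q<\infty$ and let Assumption \ref{H3} hold. There are $c_0>q$ and a controlled invariant subspace $S\ne\R^n$, with feedback $F$, such that the following hold whenever $q<c<c'\le c_0$.
\begin{enumerate}
\item[(i)] For $T>0$ and $v\in\cH^c$, the solution of \eqref{lin} from $x$ with $u=FX+v$ satisfies
\begin{equation}\label{back}
|\bar x|+\|v\|_{c,T}+\Big\|\sup_{t\le T}|X(t)-\Phi_F(t)(x-\bar x)|\Big\|_c\le K_T\|\bar X(T)\|_c .
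\end{equation}
\item[(ii)] For every $M\ge1$ there are $T>0$ and $\Lambda>1$ such that, for all these solutions and all $z\in S$,
\[
\E|\bar X(T)|^c\ge M\Lambda|\bar x|^c,\qquad \E|\Phi_F(T)z|^{c'}\le\frac{\Lambda}{M}|z|^{c'} .
\]
\end{enumerate}
\end{lemma}

\section{Conclusions, perspectives and open problems}

Under the assumptions of Theorem \ref{th3}, two critical moments of the linearization determine the trade-off between risk and cost, up to subpolynomial factors. A predictive controller with an arbitrary sampling period attains it. Several questions remain.
\begin{enumerate}
\item {\bf Prefactors.} We determine exponents only. Renewal theory, as in \cite{Ke}, may remove the $o(1)$ under stronger assumptions.
\item {\bf Degenerate systems.} Without Assumption \ref{H3}, nonlinear terms can lower the risk. Without Assumption \ref{H2}, different blocks may have different pairs $(p,q)$. Theorem \ref{th1} still applies in both cases, but the exact frontier is open.
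\item {\bf Unobserved noise.} Fast sampling alone reaches every risk exponent below $q$. We have not determined the price of safety for a fixed sampling period when the noise is not observed.
\item {\bf Computation.} Lemma \ref{lm:obs} characterizes $q$ by seminorms. It would be useful to have efficient algorithms for $q$ and for \eqref{bell} in high dimension.
\end{enumerate}

\section{Appendix}

\subsection{Proofs of the main results}

\subsubsection{Guarantees for SMPC (Theorem \ref{th1})}

\begin{proof}
By Lemmas \ref{lm:mpc} and \ref{lm:obs}(i), we can fix $N$ so that $U_N$ contracts. Before $\zeta$ we have $|Y|\le\rho$ and $|u|\le K\rho$. So the constraints hold if $\rho$ is small. We also take $\rho<\rho_1$.

{\bf Step 1. One sampling interval.} Condition on $\cF_{k\tau}$, with $k\tau<\zeta$ and $Y(k\tau)=y$, and shift the interval to $[0,\tau]$. Let $X$ solve \eqref{lin} from $y$, with the control $\Theta X$ in the performance mode and $u^y$ in the safe mode. Let $\tilde Y$ equal $Y$ until the shutdown. After it, let $\tilde Y$ follow \eqref{lin} with the control $\Theta\tilde Y$ or $u^y$, respectively. By \eqref{rem} and the Burkholder and Gr\"onwall inequalities, for each $j\ge2$,
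\begin{equation}\label{one}
\big\|\sup(|\tilde Y|+|\hat X|+|u|)\big\|_j\le K|y|,\qquad \big\|\sup(|\tilde Y-X|+|\hat X-X|)\big\|_j\le K|y|^2 .
\end{equation}
Here $K$ is independent of $r$ and $\rho$, and the terms with $\hat X$ are absent in the safe mode.

In the performance mode, before the shutdown, the coefficients of $Y-\hat X$ are bounded by $K(|Y-\hat X|+|\hat X|^{\nu+1})$. The same bound holds for $w=\hat\kappa(\hat X)-\kappa(Y)$. Therefore
\begin{equation}\label{dev}
\E\int_0^{\tau\wedge\zeta}|w|^2dt\le K|y|^{2\nu+2}.
\end{equation}

Lemma \ref{lm:H} gives $\E H_a(\Phi(\tau)y)\le e^{-\delta\tau}H_a(y)$. Both $H_a^{1/a}$ and $U_N^{1/c}$ are norms. For small $\rho$, Minkowski's inequality and \eqref{one} thus give
\begin{equation}\label{contr}
\E H_a(\tilde Y(\tau))\le(1-\delta)H_a(y),\qquad \E U_N(\tilde Y(\tau))\le(1-\delta)U_N(y)
\end{equation}
in the performance mode and the safe mode, respectively. We now fix $\rho$.

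{\bf Step 2. The risk.} Put $y_k=|Y(k\tau)|1_{\{k\tau<\zeta\}}$, and let $k_*\ge1$ be the first $k$ with $y_k\ge r$. By \eqref{contr},
\begin{equation}\label{geo}
\E[y_k^a;k\le k_*]\le K(1-\delta)^k|x|^a,\qquad \E[y_{k_*+i}^c\mid\cF_{k_*\tau}]\le K(1-\delta)^iy_{k_*}^c ,
\end{equation}
the latter on $\{k_*<\infty\}$. Since $y_k<r$ for $k<k_*$, the first bound gives $\E\sum_{k<k_*}y_k^c\le K|x|^ar^{c-a}$. By \eqref{one}, the same bound holds for $\E[y_{k_*}^c;k_*<\infty]$. By \eqref{geo} it then holds for $\E\sum_{k\ge0}y_k^c$. The conditional probability of a shutdown in $(k\tau,(k+1)\tau]$ is at most $K(y_k/\rho)^c$, again by \eqref{one}. Summing over $k$ proves the first inequality in \eqref{upper}.

{\bf Step 3. The cost.} By \eqref{one}, \eqref{geo} and Jensen's inequality, the running cost before $k_*\tau$ is finite. The running cost after $k_*\tau$ is at most
\[
K\E[y_{k_*}^2;k_*<\infty]\le Kr^{2-a}\E[y_{k_*}^a;k_*<\infty]\le K|x|^ar^{2-a}.
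\]
So the strategy is admissible. Let $\theta=\zeta\wedge k_*\tau$. By \eqref{dev}, \eqref{geo} and $y_k\le1$,
\[
\E\int_0^\theta|w|^2dt\le K\E\sum_{k<k_*}y_k^{\min(a,2\nu+2)}\le K|x|^{\min(a,2\nu+2)} .
\]
Insert this in \eqref{up}, add the cost after $k_*\tau$ and the risk, and use $\Pi(x)\le V(x)+K|x|^a$. This proves the second inequality in \eqref{upper}.

{\bf Step 4. The case $r=\rho$.} For $a'>p$, Lemma \ref{lm:H} gives $\E H_{a'}(\Phi(\tau)y)\ge e^{\delta\tau}H_{a'}(y)$. As in Step 1, $\E H_{a'}(\tilde Y(\tau))\ge H_{a'}(y)$ if $\rho$ is small. So $H_{a'}(\tilde Y(k\tau))$, stopped at the first $k$ with $k\tau\ge\zeta$, is a submartingale. Letting $k\to\infty$ and using \eqref{conv}, we get $H_{a'}(x)\le K\rho^{a'}\pi$.
\end{proof}

\subsubsection{The least risk (Theorem \ref{th2})}

\begin{proof}
Part (i) follows from Steps 1--3 above with $k_*=0$. For constant controls we use Lemma \ref{lm:obs}(ii). For part (ii), it remains to find a unit vector $e$ such that, for all $c>q$ and $\eta>0$,
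\begin{equation}\label{cone}
\pi_*(y)\ge\delta|y|^c\qquad\text{for all small $y$ with }|\ip{e}{y}|\ge\eta|y| .
\end{equation}
It is enough to consider $c$ close to $q$.

Take an admissible strategy at $y$. If we also shut down when $\int_0^t|u|^2ds$ reaches $j$, the new risk tends to the old one as $j\to\infty$. We may therefore assume that $\int_0^\zeta|u|^2dt$ is bounded.

{\bf Step 1. Linear systems.} Continue $Y$ after $\zeta$ with $u=0$, and let $\Gamma$ be a $q$-obstruction. Stop the submartingale $\Gamma(Y(k\tau))^q$ at the first $k$ with $k\tau\ge\zeta$. Since $\YY$ is bounded, \eqref{conv} gives $\Gamma(y)^q\le K\pi$. Any unit vector $e$ orthogonal to $\ker\Gamma$ satisfies \eqref{cone}.

{\bf Step 2. A one-step inequality for nonlinear systems.} Let $S,F,c_0$ be given by Lemma \ref{lm:split}, and let $q<c<c'<\min(c_0,2c)$. Take $T$ and $\Lambda$ from part (ii) of that lemma with $M=2\cdot4^{c'}$. Let $|y|<\rho\le1$ and $\theta=\zeta\wedge\inf\{t:|Y(t)|=\rho\}$. After $\theta$ we redefine $Y$ as the solution of \eqref{lin} with $u=FY$. The constants in Steps 2 and 3 do not depend on $\rho$.

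Put $v=(u-FY)1_{\{t<\theta\}}$. Let $X$ solve \eqref{lin} from $y$ with the control $FX+v$, and let $X^0=\Phi_F(\cdot)(y-\bar y)$. By \eqref{rem}, $Y$ solves the same equation as $X$, with additional drift and diffusion terms bounded by
\[
K1_{\{t<\theta\}}|Y|(|Y|+|v|)\le K\big(|X^0|^2+\rho|Y-X^0|+\rho|v|\big).
\]
Here we used that $|Y|\le2|X^0|$ or $|Y|\le2|Y-X^0|$. By \eqref{back}, the finite number $\Delta=\|\sup_{t\le T}|Y-X|\|_c$ therefore satisfies
\[
\Delta\le K|y|^2+K\rho\big(\Delta+\|\bar X(T)\|_c\big).
\]
For small $\rho$ this gives $\Delta\le K|y|^2+\frac12\|\bar X(T)\|_c$. Write $\mu=\|\bar Y(T)\|_c$. Using \eqref{back} again, we obtain
\[
\|\bar X(T)\|_c\le2\mu+K|y|^2,\qquad \|Y(T)-X^0(T)\|_c\le K(\mu+|y|^2).
\]

Let $\varphi(z)=\min(|z|^c,|z|^{c'})$, so that $\varphi(z_1+z_2)\le2^{c'}|z_1|^{c'}+2^c|z_2|^c$. By Lemma \ref{lm:split}(ii) and the choice of $M$, there is $K_1$ such that
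\[
\mu^c\ge2\Lambda|\bar y|^c-K_1|y|^{2c},\qquad \E\varphi(Y(T))\le\tfrac12\Lambda|y|^{c'}+K_1(\mu^c+|y|^{2c}).
\]
Define $\Psi(z)=|\bar z|^c-\varphi(z)/(2K_1)$. Since $c'<2c$, there is $\rho_0(c,c')>0$ such that, for $\rho\le\rho_0(c,c')$,
\begin{equation}\label{sub}
\E\Psi(Y(T))\ge\Lambda|\bar y|^c-\frac{\Lambda}{4K_1}|y|^{c'}-K|y|^{2c}\ge\Lambda\Psi(y).
\end{equation}

{\bf Step 3. Iteration.} Let $k_\theta$ be the first $k$ with $kT\ge\theta$. By \eqref{sub} and conditioning, $\Lambda^{-k}\Psi(Y(kT))$ stopped at $k_\theta$ is a submartingale. Dominated convergence gives
\[
\Psi(y)\le\E[\Lambda^{-k_\theta}\Psi(Y(k_\theta T));\theta<\infty].
\]
For $|z|\le1$ and $s\le T$, the invariance of $S$ gives $\E|\overline{\Phi_F(s)z}|^c\le K|\bar z|^c$. By scaling and compactness, $\E\varphi(\Phi_F(s)z)\ge\delta|z|^{c'}$. Conditioning at $\theta$, we find
\begin{equation}\label{exit}
\Psi(y)\le\E\Big[\big(K|\bar Y(\theta)|^c-\delta|Y(\theta)|^{c'}\big)^+;\ \theta<\infty\Big].
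\end{equation}

{\bf Step 4. A constraint set independent of $c$.} Fix one pair $(c_1,c_1')$ as in Step 2, and let $\rho_*=\rho_0(c_1,c_1')$. Suppose $\YY\subset\{|y|<\rho_*\}$. For $\rho=\rho_*$ we have $\theta=\zeta$, so \eqref{exit} yields
\begin{equation}\label{crude}
\pi_*(z)\ge\delta|\bar z|^{c_1}-K|z|^{c_1'},\qquad z\in\YY .
\end{equation}

Now let $c\in(q,c_0)$ be arbitrary, and choose $c'$ so close to $c$ that $c_1c'/c<c_1'$. On the event where the integrand of \eqref{exit} is positive, either $\theta=\zeta$, or $|Y(\theta)|=\rho$ and $|\bar Y(\theta)|^{c_1}\ge\delta\rho^{c_1c'/c}$. Fix $\rho$ so small that, in the second case, the right side of \eqref{crude} at $z=Y(\theta)$ is at least some $\delta_1\in(0,1)$. In both cases the conditional risk is at least $\delta_1$. So this event has probability at most $\pi/\delta_1$, and $\Psi(y)\le K\pi$. Since $c'>c$, we obtain \eqref{cone} for any unit vector $e\in S^\perp$.
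\end{proof}

\subsubsection{The price of safety (Theorem \ref{th3})}

\begin{proof}
Put $s_0=(\beta-p)/(q-p)\in(0,1)$, so that $\alpha=p-s_0(p-2)$.

{\bf Step 1. The upper bound.} Let $\alpha'<\alpha$. Choose $s\in(s_0,1)$ close to $s_0$. Then choose $a<p$ and $c<q$ close to $p$ and $q$, so that $a+s(c-a)>\beta$ and $a-s(a-2)>\alpha'$. With $r=|x|^s$, Theorem \ref{th1} gives $\pi\le|x|^\beta$ and $J-V(x)\le|x|^{\alpha'}$ for small $x$.

{\bf Step 2. A cheap strategy reaches radius $r$.} Now let $\alpha<\alpha'<p$. Choose $s\in(0,s_0)$ close to $s_0$, and then $p'>p$ and $q'>q$, so that
\begin{equation}\label{choice}
p'-s(p'-2)<\alpha',\qquad p'+s(q'-p')<\beta .
\end{equation}
Let $r=|x|^s$, and consider a strategy with $J-V(x)\le|x|^{\alpha'}$. We shall show that $\pi>|x|^\beta$ when $x$ is small. This will prove \eqref{law}.

Lemma \ref{lm:exp} with $a=\alpha'$ gives
\begin{equation}\label{energy}
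\cE:=\E\int_0^{\theta_1}|w|^2dt\le K|x|^{\alpha'} .
\end{equation}
Let $\theta_r$ be the first time at which $|Y|=r$, and let $E_r=\{\theta_r<\zeta\}$. By Lemma \ref{lm:H} and \eqref{pert} below, $\cL^uH_{p'}\ge-Kr^{p'-2}|w|^2$ for $|y|\le r$. Applying \eqref{dynkin} at $\theta_r\wedge\zeta$ gives $H_{p'}(x)\le Kr^{p'}(\PP(E_r)+\pi)+Kr^{p'-2}\cE$. Hence
\begin{equation}\label{reach}
\PP(E_r)\ge\delta(|x|/r)^{p'}-K\cE/r^2-\pi .
\end{equation}

{\bf Step 3. It then enters the cone.} Let $e$ be as in \eqref{cone}. On $E_r$, let $X$ be the linear Riccati closed loop started from $Y(\theta_r)$ at time $\theta_r$, and let $I=[\theta_r,\theta_r+1]$. By \eqref{spread} and the Paley--Zygmund inequality, there is a fixed $\eta\in(0,1)$ such that
\[
\sup_I|\ip{e}{X}|\ge2\eta r\quad\text{and}\quad\sup_I|X|\le r/\eta
\]
with conditional probability at least $2\eta$.

Let $\theta'=\zeta\wedge\inf\{t:|Y(t)|=2r/\eta\}$, which is at most $\theta_1$ for small $x$. Until $\theta'$, the process $Y$ solves the equation of $X$ with additional terms bounded by $K(r^2+|w|)$. By the mean-square estimate for linear SDEs and Chebyshev's inequality,
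\[
\PP\Big(E_r,\ \sup_{t\in I,\,t\le\theta'}|Y-X|>\eta r\Big)\le Kr^2\PP(E_r)+K\cE/r^2 .
\]
Consequently, for small $x$, with probability at least $\eta\PP(E_r)-K\cE/r^2$, either $\zeta<\infty$ or $Y$ visits the set
\[
\{y:\ |\ip{e}{y}|\ge\eta r,\ |y|\le2r/\eta\}
\]
before $\zeta$. From this set the conditional risk is at least $\delta r^{q'}$, by \eqref{cone}. We combine this with \eqref{reach} and move the term containing $\pi$ to the left:
\[
\pi\ge\delta r^{q'}\big((|x|/r)^{p'}-K\cE/r^2\big).
\]
By \eqref{energy} and the first inequality in \eqref{choice}, the term containing $\cE$ is negligible. Thus $\pi\ge\delta|x|^{p'+s(q'-p')}$, which exceeds $|x|^\beta$ for small $x$.
\end{proof}

\subsection{Proofs of the preliminaries}

\subsubsection{Proof of Lemma \ref{lm:H}}

\begin{proof}
For $a>2$ and $T>0$, set
\[
H_a(y)=2\int_0^1\int_0^{T+s}\E|\Phi(t)y|^a\,dt\,ds .
\]
This function is $C^2$ and is the $a$-th power of a norm. By the Markov property,
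\[
\cL H_a(y)=2\int_T^{T+1}\E|\Phi(t)y|^adt-2|y|^a .
\]
If $a<p$, the right side is at most $-|y|^a$ for large $T$.

Let Assumption \ref{H2} hold and let $z\ne0$. Consider the vectors $e$ such that, almost surely, $\ip{e}{\Phi(t)z}=0$ on $[0,1]$. They form a subspace that does not contain $z$. The drift and diffusion coefficients of a vanishing process vanish. So this subspace is invariant under the transposes of the closed-loop matrices, and it must be $\{0\}$. Compactness gives \eqref{spread}.

For a matrix $G$ with top right singular vector $e$, we have $|Gz|\ge|G||\ip{e}{z}|$. By \eqref{spread} and the independence of increments,
\[
\int_T^{T+1}\E|\Phi(t)y|^adt\ge\delta\,\E|\Phi(T)|^a\,|y|^a .
\]
If $p<a_1<a$, then $\|\Phi(T)\|_{a_1}\ge1$ for all $T$, whereas $\|\Phi(T)\|_2\to0$. H\"older's inequality forces $\|\Phi(T)\|_a\to\infty$. Hence $\cL H_a\ge|y|^a$ for large $T$.
\end{proof}

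\subsubsection{Proof of Lemma \ref{lm:exp}}

\begin{proof}
Let $f\in C^2$ be homogeneous of degree $k>2$. Let $\kappa(y)=\Theta y+O(|y|^2)$ and $w=u-\kappa(y)$. By \eqref{rem}, for small $y$ and all $u$,
\begin{equation}\label{pert}
|\cL^uf-\cL f|\le K\big(|y|^{k+1}+|y|^{k-1}|w|+|y|^{k-2}|w|^2\big)\le\tfrac14|y|^k+K|y|^{k-2}|w|^2 .
\end{equation}

{\bf Step 1. The polynomial.} Let $\Pi(y)=\ip{Py}{y}+O(|y|^3)$ be a polynomial. The function $\ell+\cL^u\Pi$ is quadratic in $u$. By \eqref{rem} and \eqref{ARE}, completing the square gives
\begin{equation}\label{square}
\ell+\cL^u\Pi=\ip{R(y)w}{w}+h(y),\qquad w=u-\kappa(y),
\end{equation}
near $y=0$. Here $R(\cdot),\kappa,h$ are smooth, $R(0)=R_0$, $\kappa(y)=\Theta y+O(|y|^2)$ and $h=O(|y|^3)$.

Add to $\Pi$ a homogeneous polynomial $f$ of degree $k\ge3$. By \eqref{pert}, and since $2k-2\ge k+1$, the minimum $h$ changes by $\cL f+O(|y|^{k+1})$. For $k<p$, the operator $\cL$ is invertible on the homogeneous polynomials of degree $k$. Indeed, $\cL f=0$ implies $f(y)=\E f(\Phi(t)y)\to0$. We can therefore remove in turn the Taylor terms of $h$ of degrees $3,\dots,\lfloor a\rfloor$. This defines $\Pi$ and $\kappa$, with $h=o(|y|^a)$.

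{\bf Step 2. The upper bounds.} Near the origin, $\Pi+H_a\ge0$. By \eqref{pert} and \eqref{square}, also $\ell+\cL^u(\Pi+H_a)\le K|w|^2$. So \eqref{dynkin} gives \eqref{up}.

Now use $u=\kappa(Y)$ and shut down at $|Y|=\rho_1$. By localization, the same inequality bounds the running cost by $\Pi(x)+H_a(x)$. By \eqref{pert}, $H_a(Y(t\wedge\zeta))$ is a supermartingale, so $\pi\le K|x|^a$. Thus $V\le\Pi+K|x|^a$.

{\bf Step 3. A first lower bound.} Let $\e,\eta\in(0,1)$. On $|y|\le\rho$ define
\[
\chi(y)=(1-\e)\big(1-(|y|/\rho)^\eta\big),\qquad f(y)=\chi(y)\ip{Py}{y}.
\]
Then $f\in C^2$, $0\le\chi\le1-\e$, and $|y||\nabla\chi|+|y|^2|\nabla^2\chi|\le K\eta$. By \eqref{rem} and \eqref{ARE},
\[
\ell+\cL^uf\ge\e\ell-K(\rho+\eta)(|y|^2+|u|^2)\ge0
\]
if $\rho$ and $\eta$ are small. Moreover, $f=0$ on $|y|=\rho$, and $f\le1$ inside. So \eqref{dynkin} gives $V\ge f$. Since $\e$ is arbitrary,
\begin{equation}\label{first}
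V(y)\ge(1-o(1))\ip{Py}{y}\qquad\text{as }y\to0 .
\end{equation}

{\bf Step 4. The sharp lower bound.} Let $g=\Pi-\e\rho_1^{2-a}H_a$. For $|y|\le\rho_1$, \eqref{pert} and \eqref{square} give
\[
\ell+\cL^ug\ge(2\delta-K\e)|w|^2+\tfrac34\e\rho_1^{2-a}|y|^a-|h(y)| .
\]
Fix $\e$ with $K\e\le\delta$, and then take $\rho_1$ small. The right side is then at least $\delta|w|^2$, and $g\le1$ on the ball. On the sphere $|y|=\rho_1$ we have $g\le\ip{Py}{y}+K\rho_1^3-\delta\e\rho_1^2\le V(y)$, by \eqref{first}. Hence, on $\{\theta_1<\infty\}$, the conditional remaining cost, including the failure penalty, is at least $g(Y(\theta_1))$. Now \eqref{dynkin} gives \eqref{low}. In particular $V\ge\Pi-K|x|^a$.
\end{proof}

\subsubsection{Proof of Lemma \ref{lm:mpc}}

\begin{proof}
The sequence $U_k$, defined by \eqref{bell} for all $k$, is nondecreasing. Let $M_k=\max_{|y|=1}U_k(y)$, and suppose that $M_k\to\infty$. The norms $(U_k/M_k)^{1/c}$ are $1$-Lipschitz, so a subsequence converges to a nonzero seminorm $\Gamma$. For $u\in\cU$,
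\[
U_k(y)\le U_{k+1}(y)\le|y|^c+\E|u|_\infty^c+\E U_k(X(\tau;y,u)).
\]
Dividing by $M_k$ and passing to the limit shows that $\Gamma$ is a $c$-obstruction. This is a contradiction.

Hence $M_k\le M$ for some $M$, and $U_N/U_{N-1}\to1$ uniformly on the sphere. By the choice of $u^y$,
\[
\E U_{N-1}(X(\tau;y,u^y))\le U_N(y)-\tfrac12|y|^c\le\big(1-\tfrac1{2M}\big)U_N(y).
\]
The claim follows for large $N$. The proof for constant controls is the same.
\end{proof}

\subsubsection{Proof of Lemma \ref{lm:obs}}

\begin{proof}
Seminorms whose maximum on the unit sphere is $1$ form a compact set. We use this normalization whenever we take limits.

(i) A $c$-obstruction rules out $L^c$-stabilizability, because $\E\Gamma(X(k\tau))^c\ge\Gamma(x)^c$. If there is none, Lemma \ref{lm:mpc} shows that the safe mode $L^c$-stabilizes \eqref{lin}. A $c$-obstruction is also an obstruction for every larger order. By compactness, the set of orders that admit one is closed. This set is therefore $[q,\infty)$.

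(ii) Suppose that $\Gamma_i$ is a $c$-obstruction for the constant controls with period $\tau_i\to0$, and that $\Gamma_i\to\Gamma$. Let $u$ be a bounded control that vanishes after time $1$. Define $u_i$ on each cell of the $\tau_i$-grid as the average of $u$ over the preceding cell, and as $0$ on the first cell. Then $\|u_i-u\|_{c,2}\to0$. With $t_i=\tau_i\lceil1/\tau_i\rceil$, conditioning gives $\|\Gamma_i(X(t_i;x,u_i))\|_c\ge\Gamma_i(x)$. In the limit, $\Gamma$ is a $c$-obstruction for all bounded controls with period $1$. This contradicts (i).

(iii) Choose a $q$-obstruction $\Gamma$ whose kernel has the least possible dimension. Fix a multiple $T$ of $\tau$ such that $\E\Gamma(\Phi(T)x)\le\frac12\Gamma(x)$ for $x\perp\ker\Gamma$. Define the seminorm
\[
\Gamma_T(x)=\inf_{u\in\cH^q}\|\Gamma(X(T;x,u))\|_q\ge\Gamma(x).
\]
We claim that $\Gamma_T$ is a $q$-obstruction. Continue any $u\in\cU$ on $[\tau,\tau+T]$ by a control that attains $\Gamma_T(X(\tau))$ up to $\e|X(\tau)|$. As for $u^y$, a finite list of rescaled controls suffices. Then
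\[
\|\Gamma_T(X(\tau))\|_q+\e\|X(\tau)\|_q\ge\|\Gamma(X(\tau+T))\|_q\ge\|\Gamma(X(T))\|_q\ge\Gamma_T(x),
\]
which proves the claim. By minimality, $\ker\Gamma_T=\ker\Gamma$.

Let $\Gamma(x)=1$, and write $x=x_0+x_1$ with $x_0\in\ker\Gamma$ and $x_1\perp\ker\Gamma$. Then $|x_1|\le K$. Since $\Gamma_T(x_0)=0$, some trajectory from $x_0$ satisfies $\|\Gamma(X(T))\|_q\le\frac14$. Add it to $\Phi(\cdot)x_1$. This gives a trajectory $X'$ from $x$ such that $\xi=\Gamma(X'(T))$ satisfies $\E\xi\le\frac34$ and $\|\xi\|_q\le K$. By Taylor's formula,
\[
\E(1-\e+\e\xi)^q\le1-q\e/4+K\e^2 .
\]
So there are $\e,\delta_0\in(0,1)$, independent of $x$, with $\|1-\e+\e\xi\|_q\le1-\delta_0$.

Let $X$ be any trajectory from $x$ with control in $\cH^c$, and put $Z=\Gamma(X(T))$. Then $\E Z^q\ge1$. The process $(1-\e)X+\e X'$ is also a trajectory from $x$. Hence
\[
1\le\|(1-\e)Z+\e\xi\|_q\le1-\delta_0+\|Z-1\|_q ,
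\]
that is, $\|Z-1\|_q\ge\delta_0$.

On $[0,\infty)$, the function $f(z)=z^c-1-\frac cq(z^q-1)$ is nonnegative, vanishes only at $1$, and grows faster than $z^q$. Therefore $|z-1|^q\le\frac12\delta_0^q+Kf(z)$. It follows that $\E Z^c\ge1+\E f(Z)\ge1+\delta$. By homogeneity and conditioning,
\[
\E\Gamma(X(kT))^c\ge(1+\delta)^k\Gamma(x)^c\qquad\text{for all }x,k .
\]
Apply this to the control $u1_{[0,t]}$ with $k=\lceil t/T\rceil$. For that control $\|X(kT)\|_c\le K\|X(t)\|_c$, which proves (iii).
\end{proof}

\subsubsection{Proof of Lemma \ref{lm:split}}

\begin{proof}
{\bf Step 1. The subspace.} Let $S_{c,\e}$ be the set of $x$ for which some $u\in\cH^c$ gives
\[
\E\int_0^\infty e^{-\e t}|X(t;x,u)|^cdt<\infty .
\]
This is a subspace. It decreases as $\e\downarrow0$, so it equals a fixed subspace $S_c$ for all small $\e$. In turn, $S_c$ decreases as $c$ increases. So it equals a fixed subspace $S$ for all $c$ in some interval $(q,c_0]$. By Lemma \ref{lm:obs}(iii), $S\subset\ker\Gamma\ne\R^n$.

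Let $x\in S$, and take such a control with $c=c_0$ and $\e$ small. By conditioning and continuity, $X(t)\in S$ for all $t$, almost surely. Hence $AX+Bu$ and all $C_jX+D_ju$ lie in $S$ for almost every $(t,\omega)$. The subspace
\[
\{z\in S:\ \text{for some }u',\ Az+Bu'\in S\text{ and }C_jz+D_ju'\in S\text{ for all }j\}
\]
thus contains $X(t,\omega)$ almost everywhere, and by continuity it contains $x$. So it equals $S$. Defining $F$ on a basis of $S$ and extending it linearly shows that $S$ is controlled invariant.

By Assumption \ref{H3}, the control just considered must be $u=FX$. Thus $\E\int_0^\infty e^{-\e t}|\Phi_F(t)z|^{c_0}dt<\infty$ for all $z\in S$ and $\e>0$. Submultiplicativity then gives
\begin{equation}\label{slow}
\|\Phi_F(t)z\|_{c_0}\le K_\e e^{\e t}|z|,\qquad z\in S,\ \e>0 .
\end{equation}

{\bf Step 2. Proof of (i).} With $u=FX+v$, the projection $\bar X$ solves a closed linear system
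\[
d\bar X=(\bar A\bar X+\bar Bv)\,dt+\sum_jZ_j\,dW_j,\qquad Z_j=\bar C_j\bar X+\bar D_jv .
\]
By Assumption \ref{H3}, the map $v\mapsto(\bar D_jv)_j$ is injective. So $v$, and with it the drift, is a linear function of $(\bar X,Z)$. Thus $(\bar X,Z)$ solves a backward SDE with a linear generator. The $L^c$ estimate for such equations \cite[Proposition 3.2]{BDHPS} reads
\[
\Big\|\sup_{t\le T}|\bar X|\Big\|_c+\|Z\|_{c,T}\le K_T\|\bar X(T)\|_c .
\]
This bounds the first two terms in \eqref{back}. The third term concerns the solution from $\bar x$ with input $v$, so it is at most $K_T(|\bar x|+\|v\|_{c,T})$.

{\bf Step 3. Proof of (ii).} For integers $k\ge0$, let
\[
\lambda_k=\inf\{\|\bar X(k)\|_c:\ |\bar x|=1,\ v\in\cH^c\}.
\]
By \eqref{back}, $\lambda_k>0$. By conditioning, $\|\bar X(k+l)\|_c\ge\lambda_l\|\bar X(k)\|_c$.

We claim that $\lambda_k>1$ for some $k$. Suppose not, and fix $\e>0$. Then $e^{-\e k}\lambda_k\to0$, so this sequence reaches a new minimum at infinitely many indices $k_i$. Choose $\bar x_i$ and $v_i$ with $|\bar x_i|=1$ and $\|\bar X_i(k_i)\|_c\le2\lambda_{k_i}$. For $k\le k_i$,
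\[
\|\bar X_i(k)\|_c\le2\lambda_{k_i}/\lambda_{k_i-k}\le2e^{\e k}.
\]
By \eqref{back}, the norms $\|v_i\|_{c,k}$ are bounded for each $k$. Pass to a subsequence along which $\bar x_i$ converges and $v_i$ converges weakly on every bounded interval. By weak lower semicontinuity, we obtain a unit vector $x\in S^\perp$ and $v\in\cH^c$ with $\|\bar X(k)\|_c\le2e^{\e k}$ for all $k$.

By \eqref{slow}, there is an integer $T$ with $\|\Phi_F(T)z\|_c\le e^{\e T}|z|$ on $S$. Applying \eqref{back} conditionally on each interval $[kT,(k+1)T]$ gives
\[
\|X((k+1)T)\|_c\le e^{\e T}\|X(kT)\|_c+Ke^{\e kT},
\]
and then $\|X(t)\|_c\le K(1+t)e^{\e t}$ for all $t$. Hence $x\in S_{c,2c\e}$, which equals $S$ for small $\e$. This contradicts the fact that $x$ is a unit vector of $S^\perp$.

So $\lambda_k>1$ for some $k$. Take $T=jk$ and $\Lambda=\lambda_k^{jc}/M$. The first inequality in (ii) holds for every $j$. For large $j$ we have $\Lambda>1$, and the second inequality follows from \eqref{slow}.
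\end{proof}

\begin{thebibliography}{99}\small
\bibitem{Al} E.~G. Al'brekht, On the optimal stabilization of nonlinear systems, {\it J. Appl. Math. Mech.} 25 (1961), 1254--1266.
\bibitem{AK} L. Arnold and R.~Z. Khasminskii, Stability index for nonlinear stochastic differential equations, {\it Proc. Sympos. Pure Math.} 57 (1995), 543--551.
\bibitem{Ba} N.~E. Barabanov, Lyapunov indicator of discrete inclusions I, {\it Autom. Remote Control} 49 (1988), 152--157.
\bibitem{BS} P.~H. Baxendale and D.~W. Stroock, Large deviations and stochastic flows of diffeomorphisms, {\it Probab. Theory Related Fields} 80 (1988), 169--215.
\bibitem{BDHPS} P. Briand, B. Delyon, Y. Hu, E. Pardoux and L. Stoica, $L^p$ solutions of backward stochastic differential equations, {\it Stochastic Process. Appl.} 108 (2003), 109--129.
\bibitem{CC} C. Cheng and X. Chen, Feedback stabilization for sampled linear systems with control-linear noise, arXiv:2609.30438.
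\bibitem{CTT} J. Claisse, D. Talay and X. Tan, A pseudo-Markov property for controlled diffusion processes, {\it SIAM J. Control Optim.} 54 (2016), 1017--1029.
\bibitem{Da} T. Damm, {\it Rational Matrix Equations in Stochastic Control}, Springer, 2004.
\bibitem{GR} L. Gr\"une and A. Rantzer, On the infinite horizon performance of receding horizon controllers, {\it IEEE Trans. Automat. Control} 53 (2008), 2100--2111.
\bibitem{Ke} H. Kesten, Random difference equations and renewal theory for products of random matrices, {\it Acta Math.} 131 (1973), 207--248.
\bibitem{Kh} R. Khasminskii, {\it Stochastic Stability of Differential Equations}, 2nd ed., Springer, 2012.
\bibitem{Kr} A.~J. Krener, Stochastic HJB equations and regular singular points, arXiv:1806.04120.
\bibitem{LMZ} Q. L\"u, B. Ma and E. Zuazua, Mean-square stability of continuous-time stochastic model predictive control, arXiv:2512.03516, version of December 2025.
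\bibitem{Lu} D.~L. Lukes, Optimal regulation of nonlinear dynamical systems, {\it SIAM J. Control} 7 (1969), 75--100.
\bibitem{MM} M. Mahmood and P. Mhaskar, Lyapunov-based model predictive control of stochastic nonlinear systems, {\it Automatica} 48 (2012), 2271--2276.
\bibitem{Me} A. Mesbah, Stochastic model predictive control: an overview and perspectives for future research, {\it IEEE Control Syst. Mag.} 36(6) (2016), 30--44.
\bibitem{MiM} H. Michalska and D.~Q. Mayne, Robust receding horizon control of constrained nonlinear systems, {\it IEEE Trans. Automat. Control} 38 (1993), 1623--1633.
\bibitem{PS} V.~C. Pestien and W.~D. Sudderth, Continuous-time red and black: how to control a diffusion to a goal, {\it Math. Oper. Res.} 10 (1985), 599--611.
\bibitem{Pr} V.~Yu. Protasov, Extremal $L_p$-norms of linear operators and self-similar functions, {\it Linear Algebra Appl.} 428 (2008), 2339--2356.
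\bibitem{QL} H. Qiu and H. Liu, Stability analysis of continuous-time stochastic model predictive control under sampling noise, arXiv:2612.25994.
\bibitem{RMD} J.~B. Rawlings, D.~Q. Mayne and M. Diehl, {\it Model Predictive Control: Theory, Computation, and Design}, 2nd ed., Nob Hill, 2017.
\bibitem{SWZLM} K. Sun, Y. Wang, S. Zhou, W. Lin and X. Mao, High-probability sampled-data stabilization of general nonlinear stochastic systems, arXiv:2609.27345.
\bibitem{WW} J.~L. Willems and J.~C. Willems, Feedback stabilizability for stochastic systems with state and control dependent noise, {\it Automatica} 12 (1976), 277--283.
\end{thebibliography}

\end{document}
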